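\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathbb L}
\newcommand{\bk}{{\boldsymbol k}}
\newcommand{\bj}{{\boldsymbol j}}
\newcommand{\V}{\mathcal V}
\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}
\newcommand{\Id}{\mathrm{Id}}

\title{Approximation and density estimation\\
when the anisotropy varies from point to point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study functions of $d$ variables whose smoothness along the coordinate
lines may depend arbitrarily on the point, under an $\LL_p$ constraint
involving a single effective index $\beta$. For fixed anisotropy, the classical
rate of approximation with $D$ rectangles is $D^{-\beta}$. For varying
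anisotropy, the optimal exponent in $\LL_q$, $1\le q<\infty$, for sums of $D$
polynomial pieces of bounded degree on rectangles is shown to be
$\kappa_d\beta$, provided $\kappa_d\beta>(1/p-1/q)_+$. Here $\kappa_d$ is a
sensitivity constant of Boolean functions, with $\kappa_2=1$, $\kappa_3=2/3$
and $\kappa_d\sim d^{-1/2}$. The intrinsic loss is much smaller. If
$\beta/2>(1/p-1/q)_+$, uniformly bounded functions of the class have metric
entropy $O(\varepsilon^{-1/a})$ for every $0<a<\beta/2$, in every dimension.
For fixed $\beta$, the value $\beta/2$ is sharp as $d\to\infty$. The
corresponding minimax bounds are obtained for bounded densities under
quadratic loss. When $d\ge7$ and $\beta/2>(1/p-1/2)_+$, even the ideal partition
into rectangles misses the minimax rate by a power of the sample size.
\end{abstract}

\tableofcontents

\section{Introduction}

A multivariate function can be rough in one direction near some points and
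rough in another direction elsewhere. The usual theory of adaptive estimation
covers only part of this behaviour. It allows the size of the oscillations to
vary in space, by measuring them in $\LL_p$, but it attaches one smoothness
index $\sigma_l$ to each direction over the whole domain. Rates then depend on
\[
\beta=\Big(\sum_{l=1}^d 1/\sigma_l\Big)^{-1}.
\]
This is the setting of Donoho~\cite{Don} for dyadic CART and of
Neumann~\cite{Neu} for tensor product wavelets. Kernel methods are treated by
Kerkyacharian, Lepski and Picard~\cite{KLP}, Goldenshluger and
Lepski~\cite{GL} and Lepski~\cite{Lep}. Our starting point is the work of
Akakpo~\cite{Aka}. She proves that piecewise polynomials on $D$ dyadic
rectangles achieve the $\LL_q$ rate $D^{-\beta}$ when $\beta>(1/p-1/q)_+$. She
deduces that the ideal partition estimates a bounded density at the minimax
rate $n^{-2\beta/(2\beta+1)}$, and shows how to select a partition from the data.

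A partition can use different shapes in different places, so one expects it to
cope with anisotropy that changes in space. Several results support that
expectation. Jeong and Ro\v ckov\'a~\cite{JR} and Xu, Ghosh and Tan~\cite{XGT}
let the indices change between the boxes of a finite partition. Xu, Cai and
Tan~\cite{XCT} study the local adaptation of CART. For continuously
differentiable functions on the square, Cohen and Mirebeau~\cite{CM} bound the
asymptotic error of piecewise constants by a norm of
$|\partial_1s\,\partial_2s|^{1/2}$. Their bound involves a product of
directional quantities and ignores how the roughness is shared between the
directions. This suggests a general question. \emph{If only the effective
smoothness is controlled at each point, does $\beta$ still determine the rate,
and do rectangles still attain the best one?}

We show that both answers are negative in high dimension, and we quantify the
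two losses. Under the appropriate embedding conditions, and up to an
arbitrarily small loss in the upper bounds, the results are as follows.
For sums of polynomial pieces on rectangles, which include partitions and sums
of trees, $\beta$ is replaced by exactly $\kappa_d\beta$. The constant
$\kappa_d$ is defined by a finite optimization problem and equals $1/\sqrt d$
when $d$ is a square (Theorem~\ref{th:rect}). For the metric entropy and the
minimax risk of uniformly bounded functions, at least half of $\beta$ survives
in every dimension, and no larger fraction survives in all dimensions
(Theorems~\ref{th:ent} and~\ref{th:dens}).

The proofs rest on an analogy with Boolean functions: a rough direction at a
point plays the role of a sensitive coordinate. Theorem~\ref{th:rect} uses
Huang's proof of the sensitivity conjecture~\cite{Hua}, together with a Ramsey
argument that carries sensitivity bounds over to polynomials of any degree.
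Theorem~\ref{th:ent} starts from the majority rule by which Gopalan, Nisan,
Servedio, Talwar and Wigderson~\cite{GNSTW} recover a Boolean function of
sensitivity $h$ from a Hamming ball of radius $2h$. We turn that rule into a
multiscale transform in which directions and scales vote together. Sparse grids
and the thresholding of their coefficients are classical, see~\cite{DTU}.

Section~\ref{sec:approx} defines the classes and states the approximation
results. Section~\ref{sec:dens} deals with density estimation. The proofs are
given in Sections~\ref{sec:pa}, \ref{sec:pe} and~\ref{sec:pd}.

\section{Approximation under varying anisotropy}\label{sec:approx}

\subsection{Notation}

We fix a dimension $d\ge1$, a degree $r\in\N=\{0,1,\dots\}$, and reals
$\beta,R>0$, $0<p<\infty$, $1\le q<\infty$. None of the exponents below depends
on $r$, which may thus be taken as large as desired. Functions are real-valued
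and Borel on $[0,1)^d$. We write $I_j(u)$ for the half-open dyadic interval of
length $2^{-j}$ that contains $u$, and $x^{l\gets u}$ for the point $x$ with its
$l$-th coordinate replaced by $u$. The $l$-line through $x$ is the set of all
these points. For $\bk\in\N^d$ we put $|\bk|=\sum_lk_l$. A $\bk$-cell is a
product of dyadic intervals of lengths $2^{-k_1},\dots,2^{-k_d}$. The letters
$c,C$ denote positive constants that may depend on the fixed parameters. They
never depend on the function, the level, the number of pieces, the accuracy
or the sample size.

\subsection{Smoothness classes}

For $1\le l\le d$ and $j\in\N$, let $P_{l,j}$ be a function which, along every
$l$-line, is a polynomial of degree at most $r$ on each dyadic interval of
length $2^{-j}$. Given $s$, set $\rho_{l,j}=|s-P_{l,j}|$ and
\begin{align*}
O_{l,j}(x)&=\sup_{i\ge j}\Big(\rho_{l,i}(x)^p
 +2^i\int_{I_i(x_l)}\rho_{l,i}(x^{l\gets u})^p\,du\Big)^{1/p},\\
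e_h(x)&=\min_{\bj\in\N^d,\ |\bj|\le h}\ \max_{1\le l\le d}O_{l,j_l}(x),
\qquad h\in\N .
\end{align*}
Thus $e_h(x)$ is the error along the lines through $x$ when $h$ halvings are
shared between the directions in the way that suits $x$ best. We define
$\V(\beta,p,R)$ as the set of all $s$ for which the $P_{l,j}$ can be chosen so that
\begin{equation}\label{eq:class}
\|e_h\|_p\le R\,2^{-\beta h}\qquad\text{for all }h\in\N .
\end{equation}
Lowering $\beta$ or $p$ enlarges the class, up to a constant factor in $R$.

The classes of~\cite{Aka} with degrees at most $r$ correspond to a choice of
$\bj$ that does not depend on $x$. Indeed, their definition provides $P_{l,j}$
with $\|\rho_{l,j}\|_p\le CR2^{-j\sigma_l}$. Since
$\|O_{l,j}\|_p^p\le2\sum_{i\ge j}\|\rho_{l,i}\|_p^p$, the choice
$j_l=\lfloor h\beta/\sigma_l\rfloor$ gives~\eqref{eq:class} with $CR$ in place
of $R$.

A second example involves no dyadic structure. Let $\mathcal H(\beta,p,R,W)$ be
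the set of all $s$ with $\sup s-\inf s\le R$ for which there are measurable
functions $\sigma_l>0$ and $b_l\ge1$ with the following properties. For almost
every $x$ and every $l$, some polynomial $Q_{x,l}$ of degree at most $r$ satisfies
\[
|s(x^{l\gets u})-Q_{x,l}(u)|\le R\,\big(b_l(x)\,|u-x_l|\big)^{\sigma_l(x)}
\quad\text{for all }u\in[0,1).
\]
Moreover $\sum_l1/\sigma_l(x)\le1/\beta$, and $G=(\prod_lb_l)^\beta$ satisfies
$\|G\|_p\le W$. No regularity is required of the exponents. When
$\sigma_l\equiv1$ and $\beta=1/d$, $G$ is the geometric mean of the directional
Lipschitz constants, in the spirit of~\cite{CM}.

\begin{prop}\label{pr:holder}
We have $\mathcal H(\beta,p,R,W)\subset\V(\beta,p,CRW)$. If $d=2$ and $r=0$,
then for every $s\in\mathcal H(\beta,p,R,W)$ and $h\in\N$ there is a function
$t$, constant on each set of a recursive partition into $2^h$ dyadic
rectangles, such that $|s-t|\le CR\,G\,2^{-\beta h}$ almost everywhere.
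\end{prop}

For histograms in the plane and the $\LL_p$ error, the expectation described in
the introduction is therefore correct. It fails from dimension three on.

\subsection{Approximation rate by rectangles}

Let $\Sigma_D$ be the set of sums $\sum_{i=1}^DQ_i\mathbf 1_{K_i}$, where each
$Q_i$ is a polynomial of degree at most $r$ in each variable and the $K_i$ are
axis-parallel rectangles. They need not be dyadic or disjoint.

For $g:\{0,1\}^d\to\{0,1\}$, let $S(g,z)$ be the set of those $l$ for which
flipping $z_l$ changes $g(z)$. We say that $g$ has full degree if
$\sum_z(-1)^{|z|}g(z)\ne0$. Define
\begin{equation}\label{eq:kappa}
\kappa_d=\min_{w}\ \min_{g}\ \max_{z}\sum_{l\in S(g,z)}w_l ,
\end{equation}
where $w$ runs over the probability vectors in $[0,1]^d$ and $g$ over the
functions of full degree.

\begin{prop}\label{pr:kappa}
The sequence $(\kappa_d)$ is nonincreasing, $\kappa_1=\kappa_2=1$,
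$\kappa_3=2/3$, and
\[
1/\sqrt d\le\kappa_d\le\lceil\sqrt d\,\rceil/d .
\]
\end{prop}

The last two inequalities are essentially known. The lower one is the weighted
form of Huang's theorem~\cite{Hua,Kar,Mat}, combined with the reduction of
Gotsman and Linial~\cite{GoL}. The upper one comes from an example that goes
back to~\cite{CFGS}.

\begin{theo}\label{th:rect}
For all $D\ge1$,
\[
\sup_{s\in\V(\beta,p,R)}\ \inf_{t\in\Sigma_D}\|s-t\|_q\ge cR\,D^{-\kappa_d\beta}.
\]
If $\kappa_d\beta>(1/p-1/q)_+$, then for every $0<a<\kappa_d\beta$ and all $D\ge1$,
\[
\sup_{s\in\V(\beta,p,R)}\ \inf_{t\in\Sigma_D}\|s-t\|_q\le CR\,D^{-a},
\]
and dyadic rectangles suffice for this bound.
\end{theo}

The upper bound comes from an estimate on mixed differences
(Proposition~\ref{pr:mixed}). Fixed anisotropy of index $\beta$ is known to
imply dominating mixed smoothness of order $\beta$. When the anisotropy varies,
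the order that remains is $\kappa_d\beta$.

\subsection{Metric entropy}

A sparse grid expansion predicts the value at a fine point by a fixed linear
combination of values at coarser points. A nonlinear prediction does better. At
a point of level $\bk$ there are $|\bk|$ ways to choose a direction and a
coarser scale in that direction, and each gives a one-dimensional prediction.
Whatever the local anisotropy, all but $h$ of these predictions have an error
governed by $e_h$. Their median is therefore governed by $e_h$ with $h$ close to
$|\bk|/2$. The dimension does not enter this count.

Let $\mathcal N_q(\varepsilon)$ be the largest cardinality of an
$\varepsilon$-separated subset of $\{s\in\V(\beta,p,R):\|s\|_\infty\le L\}$ in
$\LL_q$, where $L>0$. Set
\[
\beta_\star=\max\{1/2,\kappa_d\}\,\beta
\qquad\text{and, for }d\ge6,\qquad
\beta^\star_q=\frac\beta2+\frac{3\beta+4/q}{2\lfloor d/2\rfloor-4}.
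\]
Note that $\beta_\star=\beta/2$ for $d\ge4$.

\begin{theo}\label{th:ent}
If $\beta_\star>(1/p-1/q)_+$, then for every $0<a<\beta_\star$,
\[
\log\mathcal N_q(\varepsilon)\le C\varepsilon^{-1/a},\qquad0<\varepsilon\le1.
\]
If $d\ge6$, then
$\log\mathcal N_q(\varepsilon)\ge c\,\varepsilon^{-1/\beta^\star_q}$ for all
small enough $\varepsilon$.
\end{theo}

For fixed $\beta$ we have $\beta^\star_q\to\beta/2$ as $d\to\infty$. The factor
$1/2$ is thus the best one that is valid in all dimensions. We do not determine
the exact entropy exponent in a given dimension $d\ge3$.

\medskip\noindent\textbf{\textit{Remark:}} Like the classes of~\cite{Aka},
$\V(\beta,p,R)$ contains dyadic step functions, and our lower bounds use them.
When $\beta p<1$, all the lower bounds of this article also hold with
$\mathcal H(\beta,p,R,W)$ in place of $\V(\beta,p,R)$, for $W$ large enough
(Lemma~\ref{le:step}). We make no such claim when $\beta p\ge1$.

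\section{Application to density estimation}\label{sec:dens}

\subsection{Framework}

We observe independent variables $Y_1,\dots,Y_n$ with density $s$ on $[0,1)^d$.
For $L>1$, let $\mathcal P=\mathcal P(\beta,p,R,L)$ be the set of densities in
$\V(\beta,p,R)$ that are bounded by $L$. We use the contrast
\[
\gamma(t)=\|t\|_2^2-\frac2n\sum_{i=1}^nt(Y_i).
\]
A partition model is the linear space $S$ of piecewise polynomials on a given
finite partition into rectangles. The degrees may depend on the rectangle and
on the direction, as in~\cite{Aka}, and are at most $r$. The projection
estimator $\hat s_S$ minimizes $\gamma$ over $S$. We write
$\varphi_n(a)=n^{-2a/(2a+1)}$.

\subsection{Minimax risk and ideal partitions}

\begin{theo}\label{th:dens}
\begin{enumerate}[i)]
\item There is an estimator $\tilde s$, depending only on $d,r,L$ and the data,
such that for all $\beta,p,R$ with $\beta_\star>(1/p-1/2)_+$ and all
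$0<a<\beta_\star$,
\[
\sup_{s\in\mathcal P}\E_s\|s-\tilde s\|_2^2\le C\varphi_n(a).
\]
\item If $d\ge6$ and $n$ is large enough, every estimator $\hat s$ satisfies
\[
\sup_{s\in\mathcal P}\E_s\|s-\hat s\|_2^2\ge c\,\varphi_n(\beta^\star_2).
\]
\item For $n$ large enough, with $S$ running over all partition models,
\[
\sup_{s\in\mathcal P}\ \inf_S\ \E_s\|s-\hat s_S\|_2^2\ge c\,\varphi_n(\kappa_d\beta).
\]
\end{enumerate}
\end{theo}

Fix $\beta$ and $p$ with $\beta/2>(1/p-1/2)_+$, and let $d$ grow. The exponents
in i) and ii) both approach $\beta/(\beta+1)$, whereas the exponent in iii)
tends to zero. The ideal partition is already suboptimal by a power of $n$ for
$d\ge7$, since $\kappa_7\le3/7$. Under fixed anisotropy it is minimax
\cite[Proposition~4]{Aka}. The estimator $\tilde s$ searches over nets, and we
do not know whether its rate can be reached in polynomial time.

\section{Proofs of the approximation results}\label{sec:pa}

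\subsection{Proof of Proposition~\ref{pr:holder}}

Take for $P_{l,j}$ the orthogonal projection of $s$ onto polynomials of degree
at most $r$ on each dyadic segment. This projection is bounded in the uniform
norm, so almost everywhere
\[
O_{l,j}\le CR\min\{1,(b_l2^{-j})^{\sigma_l}\}.
\]
Fix $x$ and put $\varepsilon=G(x)2^{-\beta h}$. If $\varepsilon\ge1$, take
$\bj=0$. Otherwise take $j_l=\lceil\log_2(b_l\varepsilon^{-1/\sigma_l})\rceil$,
so that $|\bj|\le h+d$. In both cases $e_{h+d}(x)\le CR\varepsilon$. Since also
$e_0\le CR$ and $G\ge1$, the inclusion follows.

Let now $d=2$ and $r=0$. With the same $\bj$, the oscillation of $s$ on the
dyadic segment of length $2^{-j_l}$ through $x$ in direction $l$ is at most
$\delta(x)=2RG(x)2^{-\beta h}$. We build a tree of depth $h+3$. In each
rectangle, compare the infimum of the oscillations of $s$ on its rows with the
infimum on its columns. Halve the rows if the first infimum is the larger one,
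and halve the columns otherwise.

Since $|\bj|\le h+2$, some rectangle $K_x$ on the branch of $x$ has length
$2^{-j_l}$ in a direction $l$ and is halved in that direction. The $l$-line
through $x$ has oscillation at most $\delta(x)$ in $K_x$. By the splitting rule,
some perpendicular line has oscillation at most $2\delta(x)$ in $K_x$. On the
cross formed by these two lines, $s$ is within $3\delta(x)$ of $s(x)$.

If $x$ and $x'$ lie in the same leaf, we may assume $K_{x'}\subset K_x$. The
chosen line through $x$ then meets the cross of $x'$, so
$|s(x)-s(x')|\le3\delta(x)+3\delta(x')$. The intervals
$[s(x)-3\delta(x),s(x)+3\delta(x)]$ attached to one leaf therefore meet
pairwise, and hence have a common point. We take it as the value of $t$. This
proves the claim for depths at least $3$. For smaller depths a constant
function suffices. \qed

\subsection{Proof of Proposition~\ref{pr:kappa}}

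Multiplying $g$ by a new coordinate of weight zero shows that
$\kappa_{d+1}\le\kappa_d$.

For the lower bound we reproduce the argument of~\cite{GoL,Hua}. If $g$ has full
degree, then $(-1)^{|z|+g(z)}$ has nonzero sum. It is thus constant on a set
$\Omega$ of more than $2^{d-1}$ vertices, and $g$ differs at any two neighbours
in $\Omega$. Let $\Theta$ be the symmetric matrix whose entry between $z$ and its
neighbour in direction $l$ is $w_l(-1)^{z_1+\dots+z_{l-1}}$, all other entries
being zero. It has trace zero and $\Theta^2=\|w\|_2^2\,\Id$. The eigenspace for
$\|w\|_2$ has dimension $2^{d-1}$, so it contains a nonzero vector supported in
$\Omega$. At a vertex $z$ where this vector has maximal modulus, the eigenvalue
equation gives $\sum_{l\in S(g,z)}w_l\ge\|w\|_2\ge d^{-1/2}$.

For the upper bound, take uniform weights and split the coordinates into at
most $\lceil\sqrt d\,\rceil$ nonempty groups of at most $\lceil\sqrt d\,\rceil$
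elements. Let $g=1$ when every group contains a $1$. The coefficient of
$z_1\cdots z_d$ in $g$ is $\pm1$, so $g$ has full degree. The set $S(g,z)$ has at
most one element per group if $g(z)=1$, and lies in one group if $g(z)=0$.

Clearly $\kappa_1=1$. By inspection, a function of full degree on $\{0,1\}^2$
has a vertex with two sensitive coordinates, so $\kappa_2=1$. When $d=3$, one of
the two restrictions of $g$ to the two heaviest coordinates has full degree.
Hence $\kappa_3\ge2/3$, which matches the upper bound. \qed

\subsection{Random grids}

We use the product Ramsey theorem~\cite{GRS} in the following form. There is
$M=M(d,r)\ge r+1$ such that, whenever a product of at most $d$ sets of size $M$
is coloured with at most $2^{d2^d(r+2)^d}$ colours, some product of subsets of
size $r+1$ is monochromatic.

For each direction $l$ and each dyadic interval $I$, divide $I$ into $2M$ equal
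parts and draw one uniform point in every second part. All draws are
independent. Let $\Gamma_{l,I}$ be the set of these $M$ points and $X_{l,I}$ the
set of the first $r+1$ of them. For a set $A$ of $r+1$ points, let $\I^l_A$
denote Lagrange interpolation at $A$ in the $l$-th variable. The points of
$\Gamma_{l,I}$ are $|I|/(2M)$-separated. Hence, for $A\subset\Gamma_{l,I}$, the
Lebesgue constant of $\I^l_A$ on $I$ is at most some $\Lambda=\Lambda(d,r)$.

Let $T_{l,j}$ act as $\I^l_{X_{l,I}}$ on each dyadic interval $I$ of length
$2^{-j}$. Put
\[
T_J=\prod_{l=1}^dT_{l,J},\qquad
\G_\bk=\prod_{l=1}^d\ \bigcup_{|I|=2^{-k_l}}X_{l,I},\qquad
\|c\|_{\bk,p}=\Big(2^{-|\bk|}\sum_{y\in\G_\bk}|c(y)|^p\Big)^{1/p}.
\]
The grid $\G_\bk$ has $(r+1)^d$ points in each $\bk$-cell.

Fix $s\in\V(\beta,p,R)$ and functions $P_{l,j}$ for which~\eqref{eq:class}
holds. Say that $(l,j)$ is \emph{$h$-good at $x$} if $O_{l,j}(x)\le e_h(x)$. By
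the definition of $e_h$,
\begin{equation}\label{eq:good}
\text{for each $x$ there is $\bj$ with $|\bj|\le h$ such that $(l,j)$ is
$h$-good at $x$ whenever }j\ge j_l .
\end{equation}

Consider a random point $z$, each of whose coordinates is a prescribed draw in
the corresponding direction. Its density is at most $(2M)^d/|Q|$ on the product
$Q$ of the intervals of these draws. Suppose that the interval of $z_l$ has
length at most $2^{-j}$. Let $u$ be a prescribed draw in direction $l$ for
$I_j(z_l)$ or for one of its halves. Then
\begin{equation}\label{eq:cond}
\rho_{l,j}(z)\le O_{l,j}(z),\qquad
\E\big[\rho_{l,j}(z^{l\gets u})^p\mid z\big]\le4M\,O_{l,j}(z)^p .
\end{equation}
Indeed, either $u$ is the draw $z_l$ itself, or it is independent of $z$ and has
density at most $4M2^j$ on $I_j(z_l)$.

The density bound also gives $\E\|\prod_{l\in V}T_{l,J}f\|_p^p\le C\|f\|_p^p$
for every function $f$ and every set $V$ of directions. We have
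\[
s-T_Js=\sum_{l=1}^dT_{1,J}\cdots T_{l-1,J}(\Id-T_{l,J})(s-P_{l,J})
\]
and $\rho_{l,J}\le O_{l,J}\le e_J$. It follows that
\begin{equation}\label{eq:full}
\E\|s-T_Js\|_p^p\le CR^p2^{-\beta pJ}.
\end{equation}

\subsection{Mixed differences}

For $y\in\G_\bk$, define the \emph{linear detail}
\[
c_\bk(y)=\Big[\prod_{l:\,k_l\ge1}(\Id-T_{l,k_l-1})\,s\Big](y).
\]
Let $\Delta_\bk s$ be the piecewise polynomial on $\bk$-cells that interpolates
$c_\bk$ on $\G_\bk$. Since $T_{l,j}T_{l,j-1}=T_{l,j-1}$, we have
$\Delta_\bk=\prod_l(T_{l,k_l}-T_{l,k_l-1})$, with the convention $T_{l,-1}=0$.
Therefore
\begin{equation}\label{eq:tele}
T_Js=\sum_{\bk\in\{0,\dots,J\}^d}\Delta_\bk s .
\end{equation}

\begin{prop}\label{pr:mixed}
For $\bk\ne0$, $\E\|c_\bk\|_{\bk,p}^p\le CR^p2^{-\kappa_d\beta p|\bk|}$.
\end{prop}

\begin{proof}
Put $h=\lceil\kappa_d|\bk|\rceil-1$ and $U=\{l:k_l\ge1\}$. Fix $y\in\G_\bk$. The
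coordinates outside $U$ stay equal to those of $y$ and are left out of the
notation. For $l\in U$, write $\Gamma_l$ and $X_l$ for the sets drawn for the
interval $I_{k_l-1}(y_l)$, and let
\[
Z=\prod_{l\in U}(\Gamma_l\cup\{y_l\}),\qquad
Z_0=\prod_{l\in U}(X_l\cup\{y_l\}).
\]
Call $l\in U$ bad at $z$ if $(l,k_l-1)$ is not $h$-good at $z$. A bad direction
has $j_l\ge k_l$ in~\eqref{eq:good}, so
\begin{equation}\label{eq:weight}
\sum_{l\text{ bad at }z}k_l\le h<\kappa_d|\bk| .
\end{equation}
Let $\delta$ be the maximum of $\rho_{l,k_l-1}(z')$ over all $z\in Z$, all
$l\in U$ that are not bad at $z$, and all $z'\in Z$ on the $l$-line through $z$.
Let $Q_y$ be the dyadic rectangle containing $y$ with side lengths
$2^{-(k_l-1)_+}$, $1\le l\le d$. By~\eqref{eq:cond},
\[
\E\delta^p\le C\,\E\sum_{z\in Z}e_h(z)^p\le C2^{|\bk|}\int_{Q_y}e_h^p .
\]
The rectangles $Q_y$, $y\in\G_\bk$, have bounded overlap. In view
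of~\eqref{eq:class}, it is enough to prove the deterministic inequality
$|c_\bk(y)|\le C\delta$.

\emph{Step 1: choice of new nodes.} For $\alpha\in\prod_{l\in U}\Gamma_l$,
$z\in Z_0$ and $V\subset U$, let $(\alpha_V,z)$ be the point $z$ with its
coordinates in $V$ replaced by those of $\alpha$. Colour $\alpha$ by the list,
indexed by $(V,z)$, of the sets of bad directions at $(\alpha_V,z)$. By the
choice of $M$, there are sets $A_l\subset\Gamma_l$ of size $r+1$ whose product
$A$ is monochromatic.

Fix $z\in Z_0$. The set of bad directions at $(\alpha_V,z)$ is then the same for
all $\alpha\in A$. Call it $B(V)$, and put
\[
\phi(V)=\Big[\prod_{l\in V}\I^l_{A_l}s\Big](z).
\]
We claim that
\begin{equation}\label{eq:edge}
|\phi(V)-\phi(V\triangle\{l\})|\le\delta':=(1+\Lambda)^d\delta
\qquad\text{for }l\in U\setminus B(V).
\end{equation}
Let $V'=V\setminus\{l\}$. The difference is a linear combination of the values
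of $(\Id-\I^l_{A_l})s$ at the points $(\alpha_{V'},z)$, $\alpha\in A$, and the
moduli of the coefficients sum to at most $\Lambda^{d-1}$. The $l$-line through
$(\alpha_{V'},z)$ contains $(\alpha_V,z)$, where $l$ is not bad. So $s$ is within
$\delta$ of one polynomial of degree at most $r$ at all points of $Z$ on this
line. Each of the values thus has modulus at most $(1+\Lambda)\delta$, which
proves~\eqref{eq:edge}.

\emph{Step 2: cancellation.} View the subsets of $U$ as the vertices of a cube,
and keep the edges along which $\phi$ changes by at most $\delta'$. Let $g$ be
the indicator of a connected component of the resulting graph.
By~\eqref{eq:edge}, $S(g,V)\subset B(V)$ for every $V$. Now use the weights
$k_l/|\bk|$ in~\eqref{eq:kappa}. Inequality~\eqref{eq:weight} and
$\kappa_d\le\kappa_{|U|}$ show that $g$ does not have full degree. Hence the
signs $(-1)^{|V|}$ sum to zero over each component. Since $\phi$ varies by at
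most $2^d\delta'$ on a component, the function
$\psi=\prod_{l\in U}(\Id-\I^l_{A_l})s$ satisfies
\[
|\psi(z)|=\Big|\sum_{V\subset U}(-1)^{|V|}\phi(V)\Big|\le4^d\delta'
\qquad\text{for every }z\in Z_0 .
\]

\emph{Step 3: return to the original nodes.} We have
$(\Id-\I^l_{X_l})\I^l_{A_l}=0$, so
\[
c_\bk(y)=\Big[\prod_{l\in U}(\Id-\I^l_{X_l})\psi\Big](y).
\]
The right-hand side only uses the values of $\psi$ on $Z_0$. Its modulus is at
most $(1+\Lambda)^d4^d\delta'$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:rect}}

The first lemma is a standard thresholding estimate.

\begin{lemm}\label{le:thr}
Let $(1/p-1/q)_+<a<a_1$ and $D\ge2$. To each array $(c_\bk)$ with
$\|c_\bk\|_{\bk,p}\le2^{-a_1|\bk|}$ for all $\bk$, one can assign an array
$(\tilde c_\bk)$ with at most $CD$ nonzero entries such that
\[
\sum_\bk\|c_\bk-\tilde c_\bk\|_{\bk,q}\le CD^{-a}.
\]
At most $\exp(CD\log D)$ different arrays $(\tilde c_\bk)$ are used. Moreover
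$\sum_\bk\|c_\bk\|_{\bk,q}\le C$.
\end{lemm}

\begin{proof}
Let $1/\tau=a+1/q$, so that $\tau<\min\{p,q\}$. Put $v_\bk=2^{-|\bk|/q}c_\bk$.
H\"older's inequality gives
\[
\sum_{y\in\G_\bk}|v_\bk(y)|^\tau\le C2^{-(a_1-a)\tau|\bk|},
\]
which implies the last assertion. Round each $v_\bk(y)$ towards zero to a
multiple of $\lambda=D^{-1/\tau}$, and rescale to obtain $\tilde c_\bk$. At most
$C\lambda^{-\tau}=CD$ entries remain nonzero. They all have $|\bk|\le C\log D$,
so each has at most $D^C$ possible positions and values. Finally,
\[
\|c_\bk-\tilde c_\bk\|_{\bk,q}^q\le\sum_y\min\{|v_\bk(y)|,\lambda\}^q
\le C\lambda^{q-\tau}2^{-(a_1-a)\tau|\bk|},
\]
and $\lambda^{1-\tau/q}=D^{-a}$.
\end{proof}

\noindent\emph{Upper bound.} We may assume $R=1$ and
$(1/p-1/q)_+<a<a_1<\kappa_d\beta$. By Proposition~\ref{pr:mixed}
and~\eqref{eq:full}, the variable
\begin{equation}\label{eq:Xi}
\Xi=\sum_{\bk\ne0}2^{a_1p|\bk|}\|c_\bk\|_{\bk,p}^p
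+\sum_{J\ge0}2^{\beta pJ/2}\|s-T_Js\|_p^p
\end{equation}
has expectation at most $C$. Fix a realization of the grids with $\Xi\le C$.
Since $\|\Delta_\bk s\|_q\le C\|c_\bk\|_{\bk,q}$, the series
$\sum_\bk\Delta_\bk s$ converges absolutely in $\LL_q$. Its sum is $s$,
by~\eqref{eq:tele} and~\eqref{eq:Xi}. Keep $\Delta_0s$, and apply
Lemma~\ref{le:thr}, after rescaling by a constant, to the other details. Each
nonzero entry contributes one polynomial on one cell. This gives an element of
$\Sigma_{\lceil CD\rceil}$ within $CD^{-a}$ of $s$. For a bounded number of
pieces, $\Delta_0s$ alone suffices.

\medskip
All our lower bounds use the following observation.

\begin{lemm}\label{le:step}
Let $f$ take values in $\{0,1\}$ and be constant on the $\bk$-cells. For each
$x$, let $S(x)$ be the set of those $l$ for which $f$ is not constant on the
$l$-line through $x$. Suppose that $\sum_{l\in S(x)}k_l\le h$ for all $x$, where
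$h\ge0$ is real. Put $\eta=2^{-1/p}R\,2^{-\beta(h+1)}$. Then every function
$s=\eta f+\mathrm{const}$ belongs to $\V(\beta,p,R)$. If $\beta p<1$, it also
belongs to $\mathcal H(\beta,p,R,W)$ for $W^p=(2^{\beta p}/(1-\beta p))^d$.
\end{lemm}

\begin{proof}
Take $P_{l,j}=s$ for $j\ge k_l$ and $P_{l,j}(x)=s(x^{l\gets0})$ for $j<k_l$. Then
$O_{l,j}\le2^{1/p}\eta$. Moreover $O_{l,j}(x)=0$ if $j\ge k_l$ or
$l\notin S(x)$. Hence $e_i=0$ for $i\ge h$, and $e_i\le R2^{-\beta i}$ for $i<h$.

For the second assertion, take $Q_{x,l}=s(x)$ and
$b_l(x)=2^{-k_l}/\mathrm{dist}(x_l,2^{-k_l}\mathbb Z)$, so that $\|G\|_p=W$. Set
$\sigma_l(x)=\beta(h+1)/k_l$ for $l\in S(x)$, and $\sigma_l(x)=\beta d(h+1)$
otherwise. Then $\sum_l1/\sigma_l\le1/\beta$. If $s(x^{l\gets u})\ne s(x)$, then
$l\in S(x)$ and $b_l(x)|u-x_l|\ge2^{-k_l}$. The required bound follows from
$R2^{-k_l\sigma_l(x)}\ge\eta$.
\end{proof}

\noindent\emph{Lower bound.} Let $(w,g)$ attain the minimum in~\eqref{eq:kappa}.
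Put $\ell=\log_2D+2d+1$ and $k_l=\lfloor w_l\ell\rfloor$. Let $\zeta_l(x_l)$ be
$0$ on the left half and $1$ on the right half of each dyadic interval of length
$2^{-k_l}$. Lemma~\ref{le:step} applies to
$f=g(\zeta_1,\dots,\zeta_d)$, with levels $k_l+1$ and $h=\kappa_d\ell+d$. It
gives $s=\eta f+\mathrm{const}\in\V(\beta,p,R)$ with $\eta$ of order
$RD^{-\kappa_d\beta}$.

Let $t=\sum_iQ_i\mathbf 1_{K_i}\in\Sigma_D$. There are at least $2^{d+1}D$
$\bk$-cells, so at least half of them have no vertex of any $K_i$ in their
interior. Let $Q$ be such a cell. For each $i$ there is a direction $l$ in which
no endpoint of the side of $K_i$ is interior to the side of $Q$. Inside $Q$, the
function $Q_i\mathbf 1_{K_i}$ is then a polynomial of degree at most $r$ in $x_l$.

Choose a bounded function $\chi$ on $[0,1)$ that is orthogonal to the
polynomials of degree at most $r$ and satisfies $\int_{1/2}^1\chi=1$. Then
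$\int_0^{1/2}\chi=-1$. Let $\chi_Q$ be the tensor power $\chi^{\otimes d}$,
transported affinely to $Q$. We get
\[
\int_Qt\chi_Q=0,\qquad
\Big|\int_Qs\chi_Q\Big|=\eta|Q|\,\Big|\sum_z(-1)^{|z|}g(z)\Big|\ge\eta|Q| .
\]
Summing over these cells gives $\|s-t\|_q\ge\|s-t\|_1\ge c\eta$. \qed

\section{Proof of Theorem~\ref{th:ent}}\label{sec:pe}

\subsection{The median transform}

We keep the random grids of Section~\ref{sec:pa}. Choose $\nu_0$ such that
$\nu>d\lceil\sqrt\nu\,\rceil$ for all $\nu\ge\nu_0$. For $\nu=|\bk|\ge\nu_0$, let
\[
\mathcal C_\bk=\{(l,j):1\le l\le d,\ 0\le j\le k_l-\lceil\sqrt\nu\,\rceil\},
\qquad\text{so that}\quad
\nu-d\lceil\sqrt\nu\,\rceil\le|\mathcal C_\bk|\le\nu .
\]
Leaving out the scales closest to $k_l$ will keep the reconstruction stable. For
$y\in\G_\bk$, define the \emph{median detail}
\[
c_\bk(y)=s(y)-\operatorname*{med}_{(l,j)\in\mathcal C_\bk}(T_{l,j}s)(y),
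\]
where med is the lower median. For $|\bk|<\nu_0$ we set $c_\bk(y)=s(y)$.

\begin{lemm}\label{le:decay}
If $s\in\V(\beta,p,R)$ and $\nu=|\bk|\ge\nu_0$, the median details satisfy
\[
\E\|c_\bk\|_{\bk,p}^p\le CR^p\,\nu\,2^{-\beta p(\nu-d\sqrt\nu)/2}.
\]
\end{lemm}

\begin{proof}
Let $h=\lceil|\mathcal C_\bk|/2\rceil-1$. By~\eqref{eq:good}, at most $h$ pairs
fail to be $h$-good at $y$. The good pairs thus form a strict majority of
$\mathcal C_\bk$, and the median lies between two good predictions. Hence
\[
|c_\bk(y)|^p\le\sum_{(l,j)\in\mathcal C_\bk\text{ $h$-good at }y}
\big|(\Id-T_{l,j})(s-P_{l,j})(y)\big|^p .
\]
By~\eqref{eq:cond}, the conditional expectation of the right-hand side given $y$
is at most $C\nu\,e_h(y)^p$. Summing over $y$ yields
$\E\|c_\bk\|_{\bk,p}^p\le C\nu\|e_h\|_p^p$, and~\eqref{eq:class} concludes.
\end{proof}

\begin{lemm}\label{le:stab}
Let $s,s'$ have median details $c_\bk,c'_\bk$ on the same grids. For $J\ge1$,
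\[
\|T_J(s-s')\|_q\le C^{\sqrt J}\sum_\bk\|c_\bk-c'_\bk\|_{\bk,q}.
\]
The same inequality holds for the linear details.
\end{lemm}

\begin{proof}
Put $f=s-s'$. Let $F_\bk(x)$ be the maximum of $|c_\bk-c'_\bk|$ over the points
of $\G_\bk$ in the $\bk$-cell of $x$. Let
$F^*_\bk=\max_{\bk'\le\bk}F_{\bk'}$, for the coordinatewise order. This function
is constant on $\bk$-cells. We show by induction on $\nu=|\bk|$ that
\begin{equation}\label{eq:ind}
|f(y)|\le(1+\Lambda)^{2\sqrt\nu}F^*_\bk(y),\qquad y\in\G_\bk .
\end{equation}
This is clear for $\nu<\nu_0$. For $\nu\ge\nu_0$, since the median is
$1$-Lipschitz for the maximum norm,
\[
|f(y)|\le F_\bk(y)+\Lambda\max_{y'}|f(y')|,
\]
where $y'$ runs over the nodes used by the predictions at $y$. Each such node
belongs to a grid $\G_{\bk'}$ with $\bk'\le\bk$ and $|\bk'|\le\nu-\sqrt\nu$, and
lies in the $\bk'$-cell of $y$. Thus $F^*_{\bk'}(y')\le F^*_\bk(y)$ and
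$2\sqrt{|\bk'|}\le2\sqrt\nu-1$. The induction hypothesis now
gives~\eqref{eq:ind}.

Applying~\eqref{eq:ind} with $\bk=(J,\dots,J)$, we obtain
$|T_Jf|\le\Lambda^d(1+\Lambda)^{2\sqrt{dJ}}\sum_\bk F_\bk$. It remains to note
that $\|F_\bk\|_q\le\|c_\bk-c'_\bk\|_{\bk,q}$. For the linear details, the
inequality follows from~\eqref{eq:tele}.
\end{proof}

\subsection{Upper bound}

We use the median details if $\beta_\star=\beta/2$, and the linear details
otherwise. Choose $a_0,a_1$ with
$\max\{a,(1/p-1/q)_+\}<a_0<a_1<\beta_\star$. Define $\Xi(s)$ as
in~\eqref{eq:Xi}, now including the term $\bk=0$. The details of bounded level
are controlled by $L$. So~\eqref{eq:full}, together with Lemma~\ref{le:decay} or
Proposition~\ref{pr:mixed}, gives $\E\,\Xi(s)\le C_0$ uniformly over
$s\in\V(\beta,p,R)$ with $\|s\|_\infty\le L$.

Let $\mathcal F$ be a finite $\varepsilon$-separated set of such functions. By
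Markov's inequality and averaging over $\mathcal F$, there is one realization of
the grids for which $\Xi(s)\le2C_0$ for at least half of the elements $s$ of
$\mathcal F$. Apply Lemma~\ref{le:thr}, with exponents $a_0<a_1$ and after
rescaling by a constant, to the details of these elements. If $s$ and $s'$
receive the same array, Lemma~\ref{le:stab} gives
$\|T_J(s-s')\|_q\le C^{\sqrt J}D^{-a_0}$. Moreover, almost everywhere,
\[
|s-s'|\le|T_J(s-s')|+\min\{2L,\ |s-T_Js|+|s'-T_Js'|\}.
\]
By the bound on $\Xi$, the last term has $\LL_q$ norm at most
$C2^{-J\beta\min\{1,p/q\}/2}$. Taking $J=\lceil C_1\log D\rceil$ with $C_1$ large
enough, we get
\[
\|s-s'\|_q\le C\exp\big(C\sqrt{\log D}\big)\,D^{-a_0}.
\]
Since $a<a_0$, this is smaller than $\varepsilon$ for some $D\ge2$ with
$D\log D\le C\varepsilon^{-1/a}$. For this $D$, distinct elements receive
distinct arrays. Therefore $|\mathcal F|\le2\exp(C\varepsilon^{-1/a})$.

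\subsection{Lower bound}\label{sec:code}

We construct many functions that have only about $d/2$ nonconstant lines through
each point. The use of well separated patterns to keep the sensitivity low goes
back to Rubinstein~\cite{Rub}.

Let $m=\lfloor d/2\rfloor\ge3$, and let $K\ge m$ be a power of two. Identify the
dyadic intervals of length $1/K$ with the elements of the field $\mathbb F_K$.
The first $2m$ coordinates of $x$ then determine a pair
$(u,v)\in\mathbb F_K^m\times\mathbb F_K^m$. Choose distinct
$\xi_1,\dots,\xi_m\in\mathbb F_K$ and consider the code
\[
\mathcal R=\Big\{u\in\mathbb F_K^m:\ \sum_iu_i=\sum_i\xi_iu_i=0\Big\}.
\]
It has $K^{m-2}$ words, and two distinct words differ in at least three
coordinates. So a coordinate line contains at most one word. Also, at most one
of the lines through a point outside $\mathcal R$ meets $\mathcal R$. For
$\theta\in\{0,1\}^{\mathcal R\times\mathcal R}$, define
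\[
f_\theta(x)=\begin{cases}
0&\text{if }v\notin\mathcal R,\\
1&\text{if }v\in\mathcal R,\ u\notin\mathcal R,\\
\theta(u,v)&\text{if }v\in\mathcal R,\ u\in\mathcal R .
\end{cases}
\]
Let us count the lines through $x$ on which $f_\theta$ is not constant.
\begin{itemize}
\item If $v\notin\mathcal R$, there is none in the $u$-directions and at most one
in the $v$-directions.
\item If $v\in\mathcal R$ and $u\notin\mathcal R$, there is at most one in the
$u$-directions.
\item If $u,v\in\mathcal R$ and $\theta(u,v)=1$, then $f_\theta=1$ on all the
lines in the $u$-directions.
\item If $u,v\in\mathcal R$ and $\theta(u,v)=0$, then $f_\theta=0$ on all the
lines in the $v$-directions.
\end{itemize}
The count is thus always at most $m+1$. Lemma~\ref{le:step} applies with
$h=(m+1)\log_2K$, which gives $\eta=cK^{-\beta(m+1)}$.

There are $K^{2m-4}$ free cells, each of volume $K^{-2m}$. By the
Varshamov--Gilbert bound~\cite[Lemma~2.9]{Tsy}, for $N\ge8$ the cube $\{0,1\}^N$
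contains at least $2^{N/8}$ points at mutual Hamming distance at least $N/8$. We
thus obtain $\exp(cK^{2m-4})$ functions $\eta f_\theta$ at mutual $\LL_q$ distance
at least $cK^{-\beta(m+1)-4/q}$. They are bounded by $L$ when $K$ is large. Since
\[
\frac{\beta(m+1)+4/q}{2m-4}=\beta^\star_q ,
\]
the lower bound follows by taking the largest $K$ for which this distance
exceeds $\varepsilon$. \qed

\section{Proof of Theorem~\ref{th:dens}}\label{sec:pd}

\emph{i)} We use penalized selection over nets, a classical
device~\cite{Mas}. Enumerate by $i\ge1$ the rational triples $(\beta,p,R)$ with
$\beta_\star>(1/p-1/2)_+$. For $j\ge1$, let $\mathcal F_{i,j}$ be a maximal
$2^{-j}$-separated subset of the $i$-th class $\mathcal P$ in $\LL_2$. It is
finite by Theorem~\ref{th:ent}, and we take versions of its elements with values
in $[0,L]$. On the disjoint union of these sets, put
$\omega(t)=\log|\mathcal F_{i,j}|+i+j$, so that $\sum_te^{-\omega(t)}\le1$. Let
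$\tilde s$ minimize $\gamma(t)+C_2L\omega(t)/n$, where $C_2$ is a large absolute
constant. A minimizer exists because $\gamma$ is bounded and $\omega$ has finite
sublevel sets.

Fix a candidate $t_0$, and write $\nu_n(f)=n^{-1}\sum_if(Y_i)-\int fs$. We have
$|t-t_0|\le L$ and $\int(t-t_0)^2s\le L\|t-t_0\|_2^2$. By Bernstein's inequality
and a union bound, for every $x>0$, with probability at least $1-e^{-x}$,
\[
2\nu_n(t-t_0)\le\tfrac14\|t-t_0\|_2^2+C_2L\,\frac{\omega(t)+x}n
\qquad\text{for all candidates }t.
\]
Now $\gamma(t)-\gamma(t_0)=\|s-t\|_2^2-\|s-t_0\|_2^2-2\nu_n(t-t_0)$. On the above
event, the definition of $\tilde s$ therefore gives
\[
\tfrac12\|s-\tilde s\|_2^2\le\tfrac32\|s-t_0\|_2^2+C_2L\,\frac{\omega(t_0)+x}n .
\]
The class under consideration is contained in one of the enumerated classes, for
which $\beta_\star>a$ still holds. Take $t_0$ in the $j$-th net of that class,
integrate over $x$, and apply Theorem~\ref{th:ent}. The risk is at most
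$C(2^{-2j}+2^{j/a}/n)$, and optimizing over $j$ proves i).

\medskip\noindent\emph{ii)} With the functions of Section~\ref{sec:code}, set
$s_\theta=1+\eta(f_\theta-\int f_\theta)$. For large $K$, these functions belong
to $\mathcal P$ and are at least $1/2$. If $\theta$ and $\theta'$ differ in $N$
places, then $f_\theta-f_{\theta'}$ has modulus one on a set of measure
$NK^{-2m}\le1/2$ and vanishes elsewhere. Hence
\[
\tfrac12\eta^2NK^{-2m}\le\|s_\theta-s_{\theta'}\|_2^2\le\eta^2NK^{-2m}.
\]
For $N=1$, the Kullback--Leibler divergence between the laws of the sample is at
most $2n\eta^2K^{-2m}$. Take the smallest admissible $K$ for which this quantity
is at most $1$. Then $K^{2m+2\beta(m+1)}$ is of order $n$. Assouad's
lemma~\cite[Theorem~2.12]{Tsy} shows that every estimator of $\theta$ has maximal
expected Hamming error at least $cK^{2m-4}$. Apply this to the index of the
$s_\theta$ closest to $\hat s$. The maximal risk of $\hat s$ is then at least
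\[
c\,\eta^2K^{-4}\ge c\,n^{-\frac{2\beta(m+1)+4}{2\beta(m+1)+2m}}
=c\,\varphi_n(\beta^\star_2).
\]

\medskip\noindent\emph{iii)} Let $D=\lceil n^{1/(2\kappa_d\beta+1)}\rceil$, and
take $s=1+\eta(f-\int f)$ with $f$ and $\eta$ as in the lower bound of
Theorem~\ref{th:rect}. For large $n$, $s\in\mathcal P$ and $s\ge1/2$. If
$\dim S\le D$, then $S\subset\Sigma_D$, so the risk of $\hat s_S$ is at least
$cD^{-2\kappa_d\beta}$. Otherwise, let $(\Phi_i)$ be an orthonormal basis of $S$.
The variance term of the risk is
\[
\frac1n\sum_i\Big(\int s\,\Phi_i^2-\langle s,\Phi_i\rangle^2\Big)
\ge\frac{D/2-L}n .
\]
Both bounds are at least $c\,\varphi_n(\kappa_d\beta)$ for large $n$. \qed

\end{document}
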